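\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RS}{\varphi_{\rm RS}}

\begin{document}
\title{Chaos in temperature across the critical point of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the free-energy cost of imposing a small overlap $q$ on two copies of the zero-field Sherrington-Kirkpatrick model when only one of them is in the spin-glass phase.
The cost is quadratic in $q$ if the other copy is paramagnetic and quartic if it is critical.
In both cases we prove an exact formula for the coefficient in terms of the Parisi measure of the cold copy, whose temperature is fixed and arbitrary.
We also prove that, when both copies are slightly below the critical point and $q$ and the two reduced temperatures vanish proportionally, the cost is of third order exactly when $q$ exceeds the geometric mean of the reduced temperatures.
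\end{abstract}

\maketitle

\section{Introduction}

How much free energy does it take to make a hot copy of a spin glass resemble a frozen one? We study this question in the Sherrington-Kirkpatrick (SK) model without external field. Let $J$ be a symmetric $N\times N$ matrix whose entries $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. We write
\[
(u,w)=\frac1N\sum_iu_iw_i,\qquad \|u\|^2=(u,u),\qquad H(\sigma)=\frac N2(\sigma,J\sigma),\quad\sigma\in\{\pm1\}^N .
\]
Let $\varphi(\beta)=\lim N^{-1}\E\ln\sum_\sigma e^{\beta H(\sigma)}$. The critical point is $\beta=1$, and $\varphi(\beta)=\ln2+\beta^2/4$ for $\beta\le1$. For two copies with the same couplings put
\begin{gather}
\varphi(q,\beta_1,\beta_2)=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\frac1N\E\ln\sum_{|(\sigma,\tau)-q|<\epsilon}e^{\beta_1H(\sigma)+\beta_2H(\tau)},\label{def}\\
\Delta F(q)=\varphi(\beta_1)+\varphi(\beta_2)-\varphi(q,\beta_1,\beta_2).\nonumber
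\end{gather}
The lower limit in $N$ gives the same value \cite{Pvec}. The cost $\Delta F$ is nonnegative and even in $q$. It is the exponential rate at which the Gibbs probability of the overlap $q$ decays in a typical sample.

Rizzo and Crisanti \cite{RC} considered two paramagnetic copies, and two copies in the spin-glass phase. For the latter they found $\Delta F\simeq\frac{12}{35}|q|^7(T_1-T_2)^2$ near the critical point by the replica method. The remaining case $\beta_1\le1<\beta_2$ does not seem to have been studied. We solve it to leading order in $q$, with no expansion in $\beta_2$. Let $\mu$ be the Parisi measure at $\beta_2$, and set
\begin{equation}
x(s)=\mu([0,s]),\qquad k(s)=\beta_2\int_s^1x(s')\,ds',\qquad V(r)=\int_0^1\frac{ds}{(1-rk(s))^2}.\label{V}
\end{equation}
For fixed $\beta_2>1$ and $q\to0$ we prove
\[
\Delta F\sim\frac{q^2}{2V(\beta_1)}\quad(0<\beta_1<1),\qquad\qquad
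\Delta F\sim\frac{3\beta_2\,\dot x(0)}{2\pi^2}\,q^4\quad(\beta_1=1),
\]
where $\dot x(0)$ is the density of $\mu$ at the origin. We also find the crossover function in the window $\beta_1-1=O(|q|^{4/3})$. These are Theorems \ref{hot} and \ref{crit}. The same tools test a conjecture of \cite{RC}, namely that the cost becomes of third order beyond an overlap $q_{\max}$ close to the smaller Edwards-Anderson parameter. Theorem \ref{both} shows that, near the critical point, the third-order regime starts only at the geometric mean of the two parameters.

Constrained copies were studied with replicas in \cite{FPV,FN,R01}, and rigorously in the paramagnetic phase in \cite{GT}. Panchenko proved chaos in temperature for generic even $p$-spin models \cite{Pchaos}. Aronow and Lopatto recently proved it for the SK model, in the sense that the overlap between distinct temperatures tends to zero \cite{AL}. This statement does not determine $\Delta F$. There is an exact formula for (\ref{def}) as an infimum over matrix-valued paths \cite{Tbook,Pvec}, and we use it for upper bounds. Our lower bounds rest on the TAP free energy of Chen, Panchenko and Subag \cite{CPS}. They also need the projections of a cold configuration on the eigenvectors of $J$. This profile and its edge singularity go back to Sompolinsky and Dasgupta \cite{Som,DS}. We claim no novelty for it, but prove the version we use. Lemma \ref{edge} is a comparison with the spherical model, an idea used in other forms in \cite{Comets,DH}. Theorem \ref{crit} relies on the description of $\mu$ in two recent preprints of Lopatto \cite{L1,L2}; Theorems \ref{hot} and \ref{both} do not.

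\section{The variational bounds}

From now on $q>0$. We write $Z$ for a standard Gaussian, $L$ for constants that may change from line to line, $t_\pm=\max(\pm t,0)$ and $\overline{w^j}=N^{-1}\sum_iw_i^j$. ``With high probability'' refers to $N\to\infty$ with all other parameters fixed. In this section $\beta_2>0$ is arbitrary.

\subsection{The cold copy}

A dot denotes $\partial_s$ and a prime denotes $\partial_y$. The Parisi formula \cite{Tbook} reads $\varphi(\beta_2)=\Phi(0,0)-\frac12\beta_2^2\int_0^1sx\,ds$, where
\begin{equation}
\dot\Phi+\tfrac12(\Phi''+x\Phi'^2)=0,\qquad\Phi(1,y)=\ln2\cosh\beta_2y.\label{PDE}
\end{equation}
Let $m_2=\Phi'/\beta_2$, let $dY=\beta_2xm_2(s,Y)\,ds+dW$ with $Y_0=0$ and $W$ a Brownian motion, and let $\Gamma(s)=\E m_2(s,Y_s)^2$. We use the following facts \cite{AC1,AC2,Chen}. All spatial derivatives of $\Phi$ are bounded. The minimizer $\mu$ is unique, and its support contains $0$. On the support, $\Gamma(s)=s$ and $\dot\Gamma(s)\le1$.

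It\^o's formula gives $\dot\Gamma=\E m_2'^2$ and $\frac{d}{ds}\E m_2'=-\beta_2x\dot\Gamma$. At $s=1$ we have $m_2'=\beta_2(1-m_2^2)$. Integration by parts therefore gives
\begin{equation}
\E\,[m_2'+\beta_2xm_2^2](s,Y_s)=\beta_2\Big(1-\int_{(s,1]}\Gamma\,d\mu\Big)=k(s)+\beta_2sx(s).\label{sus}
\end{equation}
In particular $k(0)=\dot\Gamma(0)^{1/2}\le1$, and $k(s)<1$ for $s>0$.

For $\beta_2>1$, the measure $\mu$ consists of a smooth, strictly positive density on an interval $[0,q_{EA}]$ and an atom at $q_{EA}>0$. This is \cite[Theorem 1.1]{L1} together with \cite[Appendix B]{L2}. It follows that $\dot\Gamma(0)=1$, and hence
\begin{equation}
x(s)\le Ls,\qquad 1-k(s)\sim cs^2\quad(s\to0),\qquad c=\tfrac12\beta_2\dot x(0)>0.\label{c}
\end{equation}

\subsection{Upper bound}

Let $Q(s)$ be a piecewise $C^1$ path of symmetric $2\times2$ matrices, with $\dot Q\ge0$, that goes from $0$ to $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. Let $\zeta(s)\in[0,1]$ be nondecreasing and let $\Lambda$ be real. The Guerra-Talagrand bound (\cite[Section 15.7]{Tbook}, \cite[Lemma 2]{Pvec}) states that
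\begin{equation}
\varphi(q,\beta_1,\beta_2)\le f(0,0,0)-\Lambda q-\frac12\sum_{i,j}\beta_i\beta_j\int\zeta\,Q_{ij}\dot Q_{ij}\,ds.\label{GT}
\end{equation}
Here $f(s,y_1,y_2)$ solves $\dot f+\frac12\sum_{i,j}\dot Q_{ij}(\partial_i\partial_jf+\zeta\,\partial_if\,\partial_jf)=0$. It is defined by the Cole-Hopf transformation for step functions $\zeta$, and by $L^1$ continuity in general. Its terminal value is
\begin{equation}
f_{\rm end}=\ln\sum_{\sigma,\tau=\pm1}e^{\beta_1y_1\sigma+\beta_2y_2\tau+\Lambda\sigma\tau}
\le\sum_i\ln2\cosh\beta_iy_i+\Lambda\tanh\beta_1y_1\tanh\beta_2y_2+\frac{\Lambda^2}2,\label{end}
\end{equation}
where the inequality is Hoeffding's lemma. For a single copy we have the replica-symmetric bound $\varphi(\beta)\le\RS(\beta,a)$, with
\begin{align}
\RS(\beta,a)&=\E\ln2\cosh(\beta\sqrt aZ)+\frac{\beta^2}4(1-a)^2\nonumber\\
&=\ln2+\frac{\beta^2}4+\frac{\beta^2-\beta^4}4a^2+\frac{\beta^6}3a^3+O(a^4).\label{RS}
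\end{align}

Our trial path leaves the cold copy on its Parisi solution and passes a small fraction $v(s)$ of each increment of its field to the hot copy. Given $a\in(0,1)$, define
\[
r=\beta_1\E\cosh^{-2}(\beta_1\sqrt aZ),\qquad
v(s)=\frac{q}{V(r)(1-rk(s))^2},\qquad
\delta(s)=\frac{\beta_1}{r}\,(1-rk(s))\,v(s).
\]
Unmarked integrals below are over $s\in[0,1]$.

\begin{lemma}\label{upper}
Suppose that $r<1$, $v\le1$ and $\int v^2\le a$. Put $I=\int\delta v$ and $d=\delta(0)$. Then
\begin{gather*}
\varphi(q,\beta_1,\beta_2)\le\varphi(\beta_2)+\RS(\beta_1,a)-\frac{\beta_1}{r}\,\frac{q^2}{2V(r)}+L\mathcal E,\\
\mathcal E=I(I+d)+a\int(\sqrt s+x)\,\delta v+\big((\beta_1-1)_+\,a+d\sqrt a\big)\int xv^2 .
\end{gather*}
The constant $L$ depends only on $\beta_2$ and on a compact subset of $(0,\infty)$ containing $\beta_1$.
\end{lemma}

\begin{proof}
The functions $v$ and $\delta$ are nonincreasing, $\int v=q\le\sqrt a$, and
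\begin{equation}
\dot\delta=-\beta_1\beta_2\,xv.\label{ode}
\end{equation}
Consequently $\delta\le Lv$, $\int xv\le Ld$ and $d\le L\sqrt a$.

Put $a(s)=a-\int_s^1v^2$, $p(s)=\int_0^sv$ and $\Lambda=\delta(1)$. The path has three pieces. First $Q_{11}$ grows from $0$ to $a(0)$, with $\zeta=0$. Then $(Q_{11},Q_{12},Q_{22})=(a(s),p(s),s)$ for $s\in[0,1]$, with $\zeta=x(s)$. Finally $Q_{11}$ grows from $a$ to $1$, with $\zeta=1$. With the control representation of $f$ \cite{AC2,Chen}, (\ref{GT}) becomes
\begin{equation}
\varphi(q,\beta_1,\beta_2)\le U+\frac{\beta_1^2}4(1-a)^2-\Lambda q-\frac12\int x\big(\beta_1^2a(s)v^2+2\beta_1\beta_2pv+\beta_2^2s\big),\label{U}
\end{equation}
where
\[
U=\sup_u\E\Big[f_{\rm end}(y_1(1),y_2(1))-\frac12\int xu^2\Big],\qquad dy_2=xu\,ds+dW,\qquad dy_1=v\,dy_2 .
\]
Here $y_2(0)=0$, $y_1(0)=\sqrt{a(0)}Z$ is independent of $W$, and $u$ is adapted with $|u|\le\beta_1+\beta_2$.

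Let $\Psi(s,y)=\E\ln2\cosh\beta_1(y+\sqrt{a-a(s)}Z)$ and $m_1=\Psi'/\beta_1$. We compare $f$ with
\[
g=\Psi(s,y_1)+\Phi(s,y_2)+\delta(s)\,m_1(s,y_1)\,m_2(s,y_2).
\]
With $\D=v\partial_1+\partial_2$ we have $\D g=\beta_2m_2+b$, where
\[
b=\beta_1vm_1+\delta(vm_1'm_2+m_1m_2'),\qquad|b|\le Lv .
\]
The heat equation for $\Psi$, together with (\ref{PDE}) and (\ref{ode}), gives the identity
\[
\dot g+\tfrac12\D^2g+\tfrac12x(\D g)^2=\delta v\,m_1'(m_2'+\beta_2xm_2^2)+\tfrac12xb^2 .
\]
Put $S=\int x(u-\D g)^2$. By (\ref{end}), It\^o's formula and $m_2(0,0)=0$, the payoff of the control $u$ is at most
\begin{equation}
\E\ln2\cosh(\beta_1\sqrt aZ)+\Phi(0,0)+\frac{\Lambda^2}2+\E\Big[\int\delta v\,m_1'(m_2'+\beta_2xm_2^2)+\frac12\int xb^2-\frac S2\Big].\label{pay}
\end{equation}

Let $X_s=y_1(0)+\int_0^sv\,dW$, a centered Gaussian of variance $a(s)$. Then $|y_1-X|\le Ld$, and Gronwall's inequality gives $|y_2-Y|\le L(d+\sqrt S)$. Replacing $(y_1,y_2)$ by $(X,Y)$ in the first integral of (\ref{pay}) changes it by at most
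\[
LI(d+\sqrt S)\le LI(I+d)+S/2 .
\]
The variable $m_1'(s,X_s)$ has mean $r$. Its standard deviation is at most $La$, because $m_1'$ is even with bounded second derivative. The other factor is a Lipschitz function of $Y_s$, so its standard deviation is at most $L\sqrt s$. By (\ref{sus}), the product has mean $r(k+\beta_2sx)+O(a\sqrt s)$.

Next, $|m_1(s,y)|\le\beta_1|y|$ implies $(\E b^2)^{1/2}\le\beta_1^2v\sqrt{a(s)}+L(d\,v+\delta\sqrt a)$. The last term is at most $Lv\sqrt a$, so
\[
\E b^2-\beta_1^2a(s)v^2\le L\big((\beta_1-1)_+\,a+d\sqrt a\big)v^2+La\,\delta v .
\]

We insert these estimates in (\ref{U}). Apart from $\varphi(\beta_2)+\RS(\beta_1,a)+L\mathcal E$, what remains is
\[
\frac{\Lambda^2}2-\Lambda q-\beta_1\beta_2\int xvp+r\int\delta vk+r\beta_2\int sx\,\delta v .
\]
By (\ref{ode}) and integration by parts, the third term is $\Lambda q-I$ and the last is $\frac r{2\beta_1}(\int\delta^2-\Lambda^2)$. Also $\int\delta v(1-rk)=\frac r{\beta_1}\int\delta^2$. The remainder therefore equals
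\[
-\frac r{2\beta_1}\int\delta^2+\frac{\Lambda^2}2\Big(1-\frac r{\beta_1}\Big)=-\frac{\beta_1}{r}\frac{q^2}{2V(r)}+O(a\Lambda^2).
\]
Since $\Lambda^2\le L\delta v$ pointwise, the error is absorbed in $L\mathcal E$.
\end{proof}

\subsection{Lower bound}

For the lower bound we freeze a typical cold configuration $\tau$ and put the hot copy in a TAP state adapted to it. For $m\in(-1,1)^N$ let
\[
\T_\beta(m)=\ln2+\frac\beta2(m,Jm)-\frac1N\sum_i\mathcal I(m_i)+\frac{\beta^2}4(1-\|m\|^2)^2,\qquad
\mathcal I(z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)} .
\]
Start the diffusion $dM=\beta(1-M^2)\,dW$ at time $\|m\|^2$ from the empirical law of the $m_i$. We call $m$ \emph{admissible} if $\E M_s^2\le s$ for all $s\in[\|m\|^2,1]$. A sufficient condition is $\beta^2\E(1-M_s^2)^2\le1$ for all such $s$. In particular, every $m$ is admissible when $\beta\le1$.

\begin{lemma}\label{tap}
Fix $\beta,\epsilon>0$. With high probability, for all admissible $m$ and all $w$ with $\|w\|\le1$,
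\[
\frac1N\ln\sum_{|(\sigma-m,w)|<\epsilon}e^{\beta H(\sigma)}\ge\T_\beta(m)-\epsilon .
\]
\end{lemma}

\begin{proof}
Put $a=\|m\|^2$. Let $B_n$ be the set of $n$-tuples of configurations for which all $(\sigma^l,m)$ and all $(\sigma^l,\sigma^{l'})$, $l\ne l'$, are within $\gamma$ of $a$. Theorem 1 of \cite{CPS} states that for any prescribed accuracy, if $\gamma$ is small and $n$ is large, then with high probability and uniformly in $m$,
\[
\frac1{nN}\ln\sum_{B_n}e^{\beta\sum_l[H(\sigma^l)-H(m)]}\approx\inf_\zeta\Big\{\frac1N\sum_i\inf_y[\Phi_\zeta(a,y)-\beta m_iy]-\frac{\beta^2}2\int_a^1s\zeta\,ds\Big\}.
\]
Here $\zeta$ ranges over distribution functions on $[0,1]$, and $\Phi_\zeta$ solves (\ref{PDE}) with $(\beta,\zeta)$ in place of $(\beta_2,x)$.

In the control representation of $\Phi_\zeta$, use the control $\beta M_s$ with $M_a=m_i$, and the inequality $\ln\cosh z\ge zM_1-\mathcal I(M_1)$. It\^o's formula gives
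\[
\Phi_\zeta(a,y)-\beta m_iy\ge\ln2-\mathcal I(m_i)+\frac{\beta^2}2\int_a^1\big(1-(1-\zeta)\E M_s^2\big)ds .
\]
Averaging over $i$, we see that for admissible $m$ the infimum is at least $\T_\beta(m)-\beta H(m)/N$.

On $B_n$ the Gram matrix of the vectors $\sigma^l-m$ has norm at most $4+3n\gamma$. Hence at most $\alpha n$ of them violate the constraint, where $\alpha=(4/n+3\gamma)/\epsilon^2$. If $\mathcal Z_w$ and $\mathcal Z$ are the constrained and the full partition functions, it follows that
\[
\sum_{B_n}e^{\beta\sum_lH(\sigma^l)}\le2^n\mathcal Z_w^{(1-\alpha)n}\mathcal Z^{\alpha n}.
\]
Both $N^{-1}\ln\mathcal Z$ and $\T_\beta$ are bounded when $\|J\|_{\rm op}\le3$, and $\alpha$ is arbitrarily small.
\end{proof}

Define the probability measure $\nu_\tau$ by $\int\psi\,d\nu_\tau=(\tau,\psi(J)\tau)$, and let
\begin{equation}
\nu(d\lambda)=\frac{\sqrt{4-\lambda^2}}{2\pi}\int_0^1\frac{1-k(s)^2}{(1-\lambda k(s)+k(s)^2)^2}\,ds\;d\lambda,\qquad|\lambda|<2.\label{nu}
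\end{equation}
The Chebyshev polynomials, given by $\sum_jr^jP_j(\lambda)=(1-r\lambda+r^2)^{-1}$, are orthonormal for the semicircle law. The integrand in (\ref{nu}) is $\sum_j(j+1)k^jP_j(\lambda)$. Therefore
\begin{equation}
\int P_j\,d\nu=(j+1)\int_0^1k^j\,ds,\qquad\int\frac{\nu(d\lambda)}{1-r\lambda+r^2}=V(r)\quad(0\le r<1).\label{mom}
\end{equation}

\begin{lemma}\label{profile}
For every polynomial $\psi$ there is $L_\psi$ with the following property. Let $\mathcal U$ be a weak neighbourhood of $\nu$, let $\gamma>0$, and put
\[
\Sigma=\{\tau:\ \nu_\tau\in\mathcal U,\ \overline{(\psi(J)\tau)^4}\le L_\psi\}.
\]
Then for large $N$, with probability at least $1/2$, we have $N^{-1}\ln\sum_{\tau\in\Sigma}e^{\beta_2H(\tau)}\ge\varphi(\beta_2)-\gamma$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the Gibbs average for $\beta_2H+\kappa\sum_{p\ge3}2^{-p}H_p$, where the $H_p$ are independent pure $p$-spin Hamiltonians. With high probability the perturbation is at most $L\kappa N$ in absolute value. It is therefore enough to show that $\E\langle1_\Sigma\rangle\ge7/8$ for small $\kappa>0$ and large $N$.

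The perturbed model is generic. Its overlaps $R_{ab}=(\tau^a,\tau^b)$ thus converge in law to a nonnegative ultrametric array that satisfies the Ghirlanda-Guerra identities, and $R_{12}$ has the Parisi measure $\mu_\kappa$ as its limit law \cite[Section 3.7]{Pbook}. By uniqueness of the minimizer, $\mu_\kappa\to\mu$ as $\kappa\to0$. Define $x_\kappa,k_\kappa$ as in (\ref{V}). Put $S^j_{ab}=(\tau^a,P_j(J)\tau^b)$ and $g_j(u)=(j+1)\int_0^uk_\kappa^j\,ds$, extended as an odd function. We claim that
\begin{equation}
\E\big\langle(S^j_{ab}-g_j(R_{ab}))^2\big\rangle\to0\qquad\text{for all $a,b$, including }a=b.\label{sync}
\end{equation}
This is trivial for $j=0$. Assume it for $j$.

Let $a,b\le n$, and let $\phi$ be either a continuous function of the overlaps of $n$ replicas or $S^{j+1}_{ab}$. In $\E\langle\phi\,(\tau^a,JP_j(J)\tau^b)\rangle$ we integrate by parts in the first factor $J$. The derivative of $\phi$ contributes $O(1/N)$. The derivative of $P_j(J)$ in a direction $A$ is $\sum_{l<j}P_lAP_{j-1-l}$, and $N^{-1}{\rm tr}\,P_l(J)\to\delta_{l0}$ in every $L^p$. It therefore contributes $\E\langle\phi S^{j-1}_{ab}\rangle+o(1)$, with $P_{-1}=0$. The remaining terms come from the Gibbs weights. Since $P_{j+1}=\lambda P_j-P_{j-1}$, the induction hypothesis gives
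\begin{equation}
\E\langle\phi S^{j+1}_{ab}\rangle=\beta_2\E\langle\phi\,C_n\rangle+o(1),\qquad
C_n=\sum_{l\le n}R_{al}\,g_j(R_{lb})-nR_{a,n+1}\,g_j(R_{n+1,b}).\label{ibp}
\end{equation}
In the limiting array put $u=R_{ab}$. Ultrametricity gives, for every $l$,
\[
R_{al}\,g_j(R_{lb})=A(R_{al})+B(R_{bl}),\qquad A(s)=s\,g_j(s\wedge u),\quad B(s)=u\,[g_j(s\vee u)-g_j(u)].
\]
By the Ghirlanda-Guerra identities, the conditional mean of $C_n$ given the overlaps of the first $n$ replicas is
\[
(A+B)(1)-\int(A+B)\,d\mu_\kappa=\int_0^u(g_j+s\dot g_j)\,x_\kappa\,ds+\int_u^1\big(g_j(u)+u\dot g_j(s)\big)x_\kappa\,ds .
\]
This vanishes at $u=0$, and its derivative in $u$ is $(j+2)k_\kappa(u)^{j+1}/\beta_2$. So it equals $g_{j+1}(u)/\beta_2$.

Take $a,b\le2$. The choice $\phi=g_{j+1}(R_{ab})$ in (\ref{ibp}) shows that $\E\langle S^{j+1}_{ab}g_{j+1}(R_{ab})\rangle\to\E g_{j+1}(R_{ab})^2$. The choice $\phi=S^{j+1}_{ab}$, $n=2$, followed by $\phi=C_2$, $n=3$, gives the same limit for $\E\langle(S^{j+1}_{ab})^2\rangle$. This proves (\ref{sync}). Comparing its case $a=b$ with (\ref{mom}), we get $\E\langle1\{\nu_\tau\in\mathcal U\}\rangle\to1$ for small $\kappa$.

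It remains to bound the fourth moment. Fix a site $i$ and let $y_j=(J^j\tau)_i$, so that $y_{j+1}=\sum_lJ_{il}w_l$ with $w=J^j\tau$. In $\E\langle y_{j+1}^{2n}\rangle$ we integrate by parts in one factor $y_{j+1}$. Differentiating the $w_l$ produces $\sum_{l<j}(N^{-1}y_{j-1}+N^{-1}{\rm tr}(J^l)\,y_{j-1-l})$. All other factors are differentiated in the direction $N^{-1}(e_iw^T+we_i^T)$, whose operator norm is at most $2N^{-1/2}\|w\|$. In this direction the derivatives of $y_{j+1}$ and of $H$ are bounded by a polynomial in $\|J\|_{\rm op}$. Thus, for a polynomial $\Pi$ independent of $N$ and $\kappa$,
\[
\E\langle y_{j+1}^{2n}\rangle\le\E\Big\langle\Pi(\|J\|_{\rm op})\Big(1+\sum_{l<j}|y_l|\Big)(1+|y_{j+1}|)^{2n-1}\Big\rangle .
\]
H\"older's inequality and induction on $j$ bound all moments of all $y_j$, uniformly in $N$ and $\kappa$. Markov's inequality now provides $L_\psi$.
\end{proof}

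Suppose that, with high probability, for every $\tau\in\Sigma$ there is an admissible $m$ with $(m,\tau)=q$ and $\T_{\beta_1}(m)\ge\T_*$, where $\T_*$ is deterministic. Apply Lemma \ref{tap} with $w=\tau$ and sum over $\tau$ using Lemma \ref{profile}. The logarithm in (\ref{def}) has fluctuations $O(\sqrt N)$ by Gaussian concentration, so a bound of probability $1/2-o(1)$ passes to the mean. We obtain
\begin{equation}
\Delta F(q)\le\varphi(\beta_1)-\T_* .\label{lower}
\end{equation}

\section{The $\beta_1<1$ case}

\begin{theorem}\label{hot}
Fix $0<\beta_1<1$ and $\beta_2>0$. Then, as $q\to0$,
\[
\Delta F(q)=\frac{q^2}{2V(\beta_1)}+o(q^2).
\]
\end{theorem}

\begin{proof}
Take $a=q^2(1-\beta_1)^{-4}$ in Lemma \ref{upper}. Since $r\le\beta_1$ and $V\ge1$, we have $v\le\sqrt a$, so its hypotheses hold. Moreover $r=\beta_1+O(q^2)$, $\mathcal E=O(q^3)$ and $\RS(\beta_1,a)=\varphi(\beta_1)+O(q^4)$. Hence $\Delta F\ge q^2/(2V(\beta_1))-O(q^3)$.

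For the converse, let $\psi$ be a polynomial close to $(1-\beta_1\lambda+\beta_1^2)^{-1}$ on $[-2,2]$. For $\tau\in\Sigma$, let $w$ be the vector $\psi(J)\tau$ with its coordinates clipped at $\pm K$. Clipping moves it by at most $L_\psi^{1/2}/K$. Put $A=1+\beta_1^2-\beta_1J$. By (\ref{mom}), choosing first $\psi$ and then $\mathcal U$ and $K$, we can make both $(w,\tau)$ and $(w,Aw)$ arbitrarily close to $V(\beta_1)$ on the event $\|J\|_{\rm op}\le3$. The vector $m=qw/(w,\tau)$ has $(m,\tau)=q$ and coordinates $O(q)$. Therefore
\[
\T_{\beta_1}(m)=\varphi(\beta_1)-\frac{q^2}2\frac{(w,Aw)}{(w,\tau)^2}+O(q^4),
\]
and (\ref{lower}) completes the proof.
\end{proof}

For $\beta_2\le1$ we have $k(s)=\beta_2(1-s)$, and we recover the paramagnetic value $\frac12(1-\beta_1\beta_2)q^2$. For $\beta_2>1$, dominated convergence and (\ref{c}) give, as $r\uparrow1$,
\begin{equation}
V(r)\sim\frac{\pi}{4\sqrt c}(1-r)^{-3/2},\qquad\int_0^1\frac{ds}{(1-rk)^4}\sim\frac{5\pi}{32\sqrt c}(1-r)^{-7/2}.\label{Vas}
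\end{equation}
So the quadratic coefficient vanishes as the hot copy becomes critical, however cold the other copy is.

\section{The $\beta_1=1$ case}

We treat the critical point together with a window around it.

\begin{theorem}\label{crit}
Fix $\beta_2>1$ and a real number $\theta$, and let $c=\beta_2\dot x(0)/2$. Let $\omega>\theta_-$ be the unique solution of
\begin{equation}
\sqrt\omega\,(\omega+\theta)=\frac{3\sqrt c}{\pi}.\label{omega}
\end{equation}
If $\beta_1=1+\theta|q|^{4/3}$, then
\[
\lim_{q\to0}\frac{\Delta F(q)}{q^4}=G(\theta):=\frac{\omega^3}3+\frac{\theta\omega^2}6-\frac{\theta_-^3}6 .
\]
In particular, $\Delta F(q)\sim3c\,q^4/\pi^2$ at $\beta_1=1$.
\end{theorem}

The linear response used in the last section is no longer sufficient. The optimal $m$ now lies near the top of the spectrum of $J$, and $\T_\beta(m)$ is needed to sixth order in $m$. Since $m$ depends on $J$ through $\tau$, we need this expansion simultaneously for all directions near the edge.

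\subsection{TAP states at the edge of the spectrum}

\begin{lemma}\label{edge}
Given $K\ge2$ and $\gamma>0$, there is $L$ such that for all small $\eta>0$ the following holds with high probability. Let $u$, with $\|u\|=1$, be any vector in the span of the eigenvectors of $J$ with eigenvalues at least $2-K\eta^2$. Then there is a continuous family $m_a\in(-1,1)^N$, $0\le a\le K\eta$, with $\|m_a-\sqrt a\,u\|\le L\eta^{3/2}$, such that for $\beta=1+t$ and $|t|\le K\eta$,
\[
\T_\beta(m_a)\ge\ln2+\frac{\beta^2}4-\frac a2\,(u,(2-J)u)-\frac{(a-t)^3+t^3}6-\gamma\eta^3 .
\]
Moreover, $m_a$ is admissible when $a\ge t+\eta/K$.
\end{lemma}

\begin{proof}
Write $J=O\,{\rm diag}(\lambda_i)\,O^T$, with $O$ Haar distributed on $SO(N)$, and condition on the eigenvalues. By the semicircle law we may assume that the subspace has dimension at most $L\eta^3N$. We may also assume that $\|J\|_{\rm op}\le2+o(1)$. In the eigenbasis, fix an $\eta^2$-net of the unit sphere of the subspace with at most $\exp(LN\eta^3\ln\eta^{-1})$ points. For each point of the net, the corresponding $u$ is uniform on the sphere $\|u\|=1$ of $\mathbb R^N$. We use concentration of Lipschitz functions on the sphere and on $SO(N)$ \cite[Section 4.4]{AGZ}.

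\emph{Step 1: Gaussian coordinates.} The quadratic Wasserstein distance between the empirical law of the $u_i$ and the law of $Z$ is $1$-Lipschitz in $u$. For uniform $u$ it tends to zero in probability, so it exceeds $\eta^{4/3}$ with probability at most $\exp(-N\eta^{8/3}/L)$. For small $\eta$ this allows a union bound over the net. Hence every $u$ in the statement satisfies
\[
\|u-z\|\le3\eta^{4/3},
\]
where $z$ is a rearrangement of the $N$ Gaussian quantiles clipped at $\pm\ln\eta^{-1}$. For large $N$, the moments $\overline{z^j}$ with $j\le8$ equal those of $Z$ up to $O(\eta^3)$.

\emph{Step 2: the cubic correction.} Let $h(y)=y^3/3-y$, applied to vectors coordinatewise. We have $\E Zh(Z)=0$ and $\E h(Z)^2=2/3$. Fix $\gamma'>0$. We claim that there is $L_0=L_0(\gamma')$ such that, for small $\eta$ and with high probability, every $u$ admits a vector $e$ with
\begin{equation}
\max_i|e_i|\le L_0,\qquad(e,h(z))-\tfrac12(e,(2-J)e)\ge\tfrac13-6\gamma'.\label{e}
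\end{equation}

First take one point of the net and condition on $u$. Let $J^\perp$ be the compression of $J$ to $u^\perp$, and let $h^\perp$ be the projection of $h(u)$ on $u^\perp$. Then $\|h^\perp\|^2\to2/3$ in probability. The law of $J^\perp$ is invariant under rotations of $u^\perp$, and its eigenvalues interlace those of $J$. For $\kappa>0$ and $e=(2+\kappa-J^\perp)^{-1}h^\perp$, we therefore have
\[
(e,h(u))-\tfrac12(e,(2-J)e)\ge\tfrac12(h^\perp,(2+\kappa-J^\perp)^{-1}h^\perp)\to\frac13\int_{-2}^2\frac{\sqrt{4-\lambda^2}\,d\lambda}{2\pi(2+\kappa-\lambda)}
\]
in probability, uniformly over the choice of the point. The limit tends to $1/3$ as $\kappa\downarrow0$; fix $\kappa$ small. By rotation invariance, $e$ is a bounded multiple of $h^\perp$ plus a vector of bounded norm whose direction is uniform in $\{u,h^\perp\}^\perp$. Thus $\overline{e^4}$ is bounded in probability. After clipping $e$ at a large level $L_0$, the left side is at least $\frac13-\gamma'$ with probability at least $2/3$.

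Now choose a Lipschitz function $\tilde h$ with $L_0^2\,\E(\tilde h(Z)-h(Z))^2<\gamma'^2$, and put
\[
\Xi=\max_{\max_i|e_i|\le L_0}\big\{(e,\tilde h(u))-\tfrac12(e,(2-J)e)\big\}.
\]
For large $N$ its median is at least $\frac13-2\gamma'$. It is a Lipschitz function of $O$ in the Hilbert-Schmidt norm, with a constant independent of $N$ and $\eta$. So $\Xi<\frac13-3\gamma'$ has probability at most $e^{-N/L}$, with $L$ independent of $\eta$, and a union bound over the net applies. Passing from a net point to the vector $z$ of a nearby $u$ costs $O(\eta^{4/3})$. Replacing $\tilde h(z)$ by $h(z)$ costs at most $2\gamma'$. This proves (\ref{e}).

\emph{Step 3: expansion.} Put $m=m_a=\sqrt a\,z-a^{3/2}e$. Its coordinates are uniformly small, so
\[
\T_\beta(m)=\ln2+\frac{\beta^2}4-\frac\beta2(m,(2-J)m)-\frac{t^2}2\|m\|^2+\frac{\beta^2}4\|m\|^4-\frac{\overline{m^4}}{12}-\frac{\overline{m^6}}{30}+O(\eta^4).
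\]
We have $\|m\|^2=a+O(\eta^2)$ and, up to $O(\eta^4)$,
\[
\|m\|^4=a^2-4a^3(e,z),\qquad\overline{m^4}=3a^2-4a^3(e,z^3),\qquad\overline{m^6}=15a^3 .
\]
Since $\|(2-J)u\|\le K\eta^2$ and $\|m-\sqrt a\,u+a^{3/2}e\|=O(\eta^{11/6})$,
\[
\beta\,(m,(2-J)m)=a\,(u,(2-J)u)+a^3(e,(2-J)e)+O(\eta^{10/3}).
\]
Up to $O(\eta^{10/3})$, the quantity $\T_\beta(m)-\ln2-\beta^2/4$ is therefore
\[
-\frac a2(u,(2-J)u)-\frac{t^2a}2+\frac{ta^2}2+a^3\Big[(e,h(z))-\frac12(e,(2-J)e)-\frac12\Big].
\]
By (\ref{e}) the bracket is at least $-\frac16-6\gamma'$. The choice $\gamma'=\gamma/(12K^3)$ gives the stated inequality.

\emph{Step 4: admissibility.} Only $t>0$ needs an argument. The function $\E M_s^2$ is increasing. Once it exceeds $2t$, we have $\beta^2\E(1-M_s^2)^2\le\beta^2(1-2t)\le1$. Before that, its derivative is at least $1/2$, so this stage lasts a time $O(\eta)$. During this stage $\frac d{ds}\E M_s^4\le12\beta^2t$, whence $\E M_s^4=O(\eta^2)$. It follows that $\beta^2\E(1-M_s^2)^2\le1-2(a-t)+O(\eta^2)<1$.
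\end{proof}

As a first consequence we recover the classical expansion
\begin{equation}
\varphi(1+t)=\ln2+\tfrac14(1+t)^2-\tfrac16t_+^3+o(|t|^3).\label{phi}
\end{equation}
For $t>0$ the upper bound is (\ref{RS}) with $a=t$. The lower bound follows from Lemmas \ref{tap} and \ref{edge}, with $u$ the top eigenvector, $\eta=t$, $a=t+t/K$ and $K$ large.

\subsection{Proof of Theorem \ref{crit}}

Put $\eta=q^{4/3}$, so that $q^4=\eta^3$, and put $\alpha=\omega+\theta>0$.

\emph{Lower bound on $\Delta F$.} Take $a=\alpha\eta$ in Lemma \ref{upper}. Then $1-r=\omega\eta+O(\eta^2)$. From (\ref{Vas}) and (\ref{omega}),
\[
\frac{q^2}{2V(r)}\sim\frac23\,\alpha\omega^2\eta^3,\qquad\int v^2\sim\frac56\,a .
\]
By (\ref{c}), $1-rk(s)$ is comparable to $\eta+s^2$, and so
\[
v\le L\eta^{1/4}(1+s^2/\eta)^{-2},\qquad\delta\le L\eta^{5/4}(1+s^2/\eta)^{-1}.
\]
The hypotheses of the lemma thus hold for small $q$. Using $x\le Ls$, we get
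\[
I=O(\eta^2),\qquad d=O(\eta^{5/4}),\qquad\int(\sqrt s+x)\delta v=O(\eta^{9/4}),\qquad\int xv^2=O(\eta^{3/2}).
\]
Hence $\mathcal E=O(\eta^{13/4})$. With (\ref{RS}) and (\ref{phi}) this yields
\[
\liminf_{q\to0}\frac{\Delta F}{\eta^3}\ge\frac23\alpha\omega^2-\frac{\alpha^3}3+\frac{\theta\alpha^2}2-\frac{\theta_+^3}6=G(\theta).
\]

\emph{Upper bound on $\Delta F$.} At $\lambda=2-\xi$ we have $1-\lambda k+k^2=(1-k)^2+k\xi$. Substitute $s=(\xi/c^2)^{1/4}y$ in (\ref{nu}) and use $\int_0^\infty y^2(1+y^4)^{-2}dy=\pi\sqrt2/16$. Dominated convergence gives
\begin{equation}
\frac{d\nu}{d\lambda}(2-\xi)\sim\frac{\sqrt2}{8\sqrt c}\,\xi^{-3/4}\qquad(\xi\downarrow0).\label{sing}
\end{equation}
Use Lemma \ref{profile} with $\psi=1$. Put $\xi_0=\omega^2\eta^2$, and for $\tau\in\Sigma$ define
\[
w=1\{2-J\le K\eta^2\}\,(2-J+\xi_0)^{-1}\tau,\qquad u=w/\|w\| .
\]
The quantities $(w,\tau)$, $\|w\|^2$ and $(w,(2-J)w)$ are integrals against $\nu_\tau$. The integrands are continuous $\nu$-almost everywhere, and with high probability they are bounded on the spectrum.

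Take first $K$ large, then $q$ small, then $\mathcal U$ small. By (\ref{sing}) and $\int_0^\infty y^{-3/4}(1+y)^{-1}dy=\pi\sqrt2$, the three quantities equal
\[
V_0=\frac{\pi}{4\sqrt c}\,\xi_0^{-3/4},\qquad\frac{3V_0}{4\xi_0},\qquad\frac{V_0}4,
\]
up to arbitrarily small relative errors. With the same accuracy, using (\ref{omega}),
\[
(u,\tau)^2\simeq\frac43\,\xi_0V_0=\frac{q^2}{\alpha\eta},\qquad(u,(2-J)u)\simeq\frac{\omega^2\eta^2}3 .
\]
Let $m_a$ be the family given by Lemma \ref{edge}. The overlap $(m_a,\tau)=\sqrt a\,(u,\tau)+O(q^2)$ is continuous in $a$, so it equals $q$ for some $a\simeq\alpha\eta$. This $m_a$ is admissible, because $a-\theta\eta\simeq\omega\eta$. By (\ref{lower}) and (\ref{phi}),
\[
\limsup_{q\to0}\frac{\Delta F}{\eta^3}\le\frac{\alpha\omega^2}6+\frac{\omega^3+\theta^3-\theta_+^3}6=G(\theta).
\]
This completes the proof. \qed

\section{The $\beta_1,\beta_2\downarrow1$ case}

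We now turn to the regime of \cite{RC}, with both copies slightly below the critical temperature. There the replica solution has $q_{EA}\simeq\beta-1$ and $q_{\max}\simeq\min_i(\beta_i-1)$ \cite{R01,RC}.

\begin{theorem}\label{both}
Fix $\theta_0,\theta_1,\theta_2>0$. Let $\beta_i=1+\theta_i\eta$ for $i=1,2$, let $q=\theta_0\eta$, and let $\eta\downarrow0$. If $\theta_0\le\sqrt{\theta_1\theta_2}$, then $\Delta F=o(\eta^3)$. If $\theta_0>\sqrt{\theta_1\theta_2}$, then
\[
\frac{\ell^3}6\le\liminf\frac{\Delta F}{\eta^3}\le\limsup\frac{\Delta F}{\eta^3}<\infty,
\]
where $-\ell$ is the negative eigenvalue of $A=\left(\begin{smallmatrix}\theta_1&\theta_0\\\theta_0&\theta_2\end{smallmatrix}\right)$.
\end{theorem}

\begin{proof}
Choose $\alpha_i>\theta_i$ with $\alpha_1\alpha_2>\theta_0^2$. In the span of the top two eigenvectors of $J$, choose unit vectors $u^1,u^2$ with $(u^1,u^2)=\theta_0/\sqrt{\alpha_1\alpha_2}$. The families given by Lemma \ref{edge} satisfy
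\[
(m^1_{a_1},m^2_{a_2})=\sqrt{a_1a_2}\,(u^1,u^2)+O(\eta^2).
\]
This equals $q$ for $a_2=\alpha_2\eta$ and some $a_1=\alpha_1\eta+O(\eta^2)$, and both vectors are admissible. Apply Lemma \ref{tap} to the sum over $\sigma$, with $m=m^1_{a_1}$ and $w=\tau$. Then apply it to the sum over $\tau$, with $m=m^2_{a_2}$ and $w=m^1_{a_1}$. All pairs counted have $|(\sigma,\tau)-q|<2\epsilon$. With (\ref{phi}) we obtain
\[
\limsup\frac{\Delta F}{\eta^3}\le\frac{(\alpha_1-\theta_1)^3+(\alpha_2-\theta_2)^3}6 .
\]
If $\theta_0^2\le\theta_1\theta_2$, we let $\alpha_i\downarrow\theta_i$ and get the first claim.

Otherwise, let $n$ be the eigenvector of $A$ for $-\ell$, with $n_1^2+n_2^2=1$. Then $B=A+\ell nn^T$ is positive semidefinite. In (\ref{GT}) take $\zeta=0$ until the path reaches $\eta B$, and $\zeta=1$ afterwards. Besides adding a constant to $f$, the second piece shifts $\Lambda$ in the terminal value by $\beta_1\beta_2(q-\eta B_{12})$. Using (\ref{end}) and minimizing over $\Lambda$, we find
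\[
\varphi(q,\beta_1,\beta_2)\le\sum_i\RS(\beta_i,\eta B_{ii})+\frac{\beta_1\beta_2}2(q-\eta B_{12})^2-\frac12\big(q-\E\tanh\beta_1y_1\tanh\beta_2y_2\big)^2,
\]
where $(y_1,y_2)$ is a centered Gaussian vector with covariance $\eta B$. The expectation equals $\eta B_{12}(1-\ell\eta)+O(\eta^3)$.

Put $\ell_i=\ell n_i^2$. Then $\ell_1+\ell_2=\ell$, $B_{ii}=\theta_i+\ell_i$ and $(\theta_0-B_{12})^2=\ell_1\ell_2$. The relation $n^TBn=0$ gives $2B_{12}(\theta_0-B_{12})=\sum_i\ell_iB_{ii}$. By (\ref{RS}) and (\ref{phi}),
\[
\liminf\frac{\Delta F}{\eta^3}\ge\frac\ell2\sum_i\ell_i(\theta_i+\ell_i)-\frac{\theta_1+\theta_2}2\,\ell_1\ell_2-\sum_i\Big(\frac{\ell_i^3}3+\frac{\theta_i\ell_i^2}2\Big)=\frac{\ell^3}6 .\qedhere
\]
\end{proof}

\section{Conclusions}

In zero field, the cost of a small overlap with a copy at any fixed temperature below $T_c$ is \emph{quadratic for a paramagnetic copy and quartic for a critical one}. At leading order the cold copy does not need to adapt, since freezing it with its equilibrium spectral profile already attains the optimal cost. The Taylor coefficients of $V$ are $(j+1)\int k^j$, so the quadratic coefficient, as a function of $\beta_1$, determines the whole Parisi measure. The quartic coefficient depends on this measure only through its density at the origin. The exponent four comes from the linear growth of $x(s)$ there, and so reflects continuous replica-symmetry breaking.

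When both copies are just below $T_c$ and $\theta_1\ne\theta_2$, Theorem \ref{both} exhibits a window $\min(\theta_1,\theta_2)<q/\eta<\sqrt{\theta_1\theta_2}$. This window lies beyond $q_{\max}$, and yet the cost in it is smaller than third order.

Some natural statements are not proved here. We expect the constant $\ell^3/6$ in Theorem \ref{both} to be exact. For large $\theta$ we have $G(\theta)\sim27c^2/(2\pi^4\theta^3)$, which corresponds to a cost proportional to $q^8/(\beta_1-1)^3$. Extrapolated to $q\sim\beta_1-1$, this suggests that the cost in the window is of fifth order. Finally, our results take $N\to\infty$ before $q\to0$. They suggest, but do not show, that in finite systems the overlap between a critical copy and a cold one is of order $N^{-1/4}$. Unlike the ninth-order effect of \cite{RC}, this involves no small power of the temperature difference, so it may be accessible to simulations.

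\end{document}
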